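# On the critical weights of a structured batch arrival two-class retrial system with weighted fair orbit queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrial system with two weighted fair orbit queues can be approximated by a power series in the weight $\xi$. We ask at which weights such an expansion exists. For a stable system with finite second moments, the generating function and the means of the orbit lengths are analytic in $\xi$ outside an interval determined by the heavy-tailed directions of the input. For light-tailed or multinomial batches, the only possible exception is the weight $\xi^*$ that serves the classes in proportion to their arrival rates. There the generating function is singular, at almost every argument, if and only if the service time $S$ or the batch size has no exponential moment. For light-tailed batches and odd $k\ge3$, the means have a Taylor expansion of order $k$ at $\xi^*$ if and only if $\mathbb ES^{1+k/2}<\infty$. Finally, if $\mathbb ES^3<\infty$, a generic structured batch law with all moments finite makes the means nowhere analytic on an interval of weights.

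**Keywords** Weighted fair orbit queues, Power series approximation, Structured batch arrivals, Heavy tails, Analyticity.

## 1 Introduction

This paper studies how the performance of a two-class retrial system depends on its control parameter. Jobs of two types reach a single server in batches that may contain both types. Blocked jobs wait in the orbit of their type. When both orbits are occupied, their retrial rates are multiplied by the weights $\xi$ and $1-\xi$.

Dimitriou [6] expands the stationary probability generating function (pgf) in powers of $\xi$ around the priority system $\xi=0$. In an example with exponential service times, he finds Padé approximants accurate on the whole of $[0,1]$. This suggests a question: *how far along $[0,1]$ can the priority system be continued analytically, and what stops the continuation?*

**Applications.** The model describes relays that retransmit blocked packets over a shared channel [5, 6]. A natural design choice is the *fair weight* $\xi^*$, at which two backlogged classes are served in proportion to their arrival rates. For single arrivals and heavy-tailed transmission times, this turns out to be the only weight at which the pgf has no power series expansion.

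**Contribution and related work.** We assume stability and finite second moments, and prove the following.

1. The pgf and the mean orbit lengths are analytic outside an explicit closed interval, which contains neither $0$ nor $1$. No exponential moments are needed (Theorem 1).
2. For light-tailed or multinomial batches, this interval is empty or equals $\{\xi^*\}$. Any heavy tail in the service time or the batch size makes the pgf singular at $\xi^*$, for almost every argument (Theorem 2).
3. For light-tailed batches, we give an exact moment criterion for Taylor expansions of odd order of the means at $\xi^*$. A service tail $t^{-\alpha}$ with $\alpha>2$ and $2\alpha\notin\mathbb N$ produces a term $\operatorname{sgn}(\xi-\xi^*)|\xi-\xi^*|^{2\alpha-2}$ (Theorem 3).
4. If service times have a finite third moment, for instance if they are exponential, a generic batch law with all moments finite makes the means singular at every weight at which both orbits drain (Theorem 4).

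Expansions in the weight go back to Walraevens, van Leeuwaarden and Boxma [12]. The analyticity arguments in [6, 12] concern an unspecified neighbourhood of the priority system. General theorems on analytic dependence of stationary laws [1, 7, 8] assume geometric ergodicity, which heavy tails exclude. Rhee and Glynn [11] remove that assumption in criteria for differentiability. Borst, Boxma and Jelenković [4] show that workload asymptotics under generalized processor sharing change regime with the weights when the input is heavy-tailed. We know of no earlier result that locates singularities in the weight or finds their order.

Our starting point is a representation of the stationary law by a random walk killed on the axes. It rests on interchanging the two kinds of steps, an idea familiar from conservation laws for branching bandits [2]. We also use a Hartogs-type argument with subharmonic functions and the principle of a single big jump.

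The paper is organized as follows. Section 2 gives the model. Section 3 proves analyticity, and Section 4 treats the fair weight. Section 5 deals with the mean orbit lengths, and Section 6 evaluates the critical weights in two examples. One technical lemma is proved in the Appendix.

## 2 The model

The system is that of [6], whose rates $\mu_k^*$ we write as $\mu_k$.

1. Batches arrive as a Poisson process of rate $\lambda$. They are i.i.d. vectors $M=(M_1,M_2)\ne0$ with law $g$ and mean $\bar g=(\bar g_1,\bar g_2)$, where $\bar g_1,\bar g_2>0$.
2. If the server is busy, all jobs of a batch join their orbits. If it is idle, one job starts service and the others join their orbits. In a mixed batch, this job is of type $k$ with probability $p_k$. Let $\mathbf e\in\{e_1,e_2\}$ be the unit vector of its type, and let $q_k=\mathbb P(\mathbf e=e_k)$.
3. Orbit $k$ retries at rate $\mu_k>0$ when it is the only occupied orbit. When both are occupied, the rates are $\xi\mu_1$ and $(1-\xi)\mu_2$.
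4. Service times are i.i.d. copies of $S$, with distribution function $B$ and mean $\bar b>0$.

Put $|x|=|x_1|+|x_2|$. **Throughout, $\mathbb ES^2<\infty$ and $\mathbb E|M|^2<\infty$.** A real variable $Y$ is *light-tailed* if $\mathbb Ee^{\epsilon Y}<\infty$ for some $\epsilon>0$, and *heavy-tailed* otherwise. The letters $c,C$ denote positive constants that may change from line to line.

Let $N_n$ be the vector of orbit lengths after the $n$th departure. Let $A(t)$ be the vector of arrivals during a time $t$, and let $A=A(S)$. Put $J_0=M-\mathbf e$. For $k=1,2$, let $J_k$ equal $-e_k$ with probability $\mu_k/(\lambda+\mu_k)$, and be distributed as $J_0$ otherwise. Put $X_k=J_k+A$, with independent summands, and $a_k=\mathbb EX_k$.

The increment of $N_n$ is distributed as $X_0$ at the origin, and as $X_k$ when only orbit $k$ is occupied. In $\mathcal I=\{x_1,x_2\ge1\}$ it is the mixture $X^\theta$ of $X_1$ and $X_2$ with probabilities $\theta$ and $1-\theta$, where

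$$\theta=\frac{\xi(\lambda+\mu_1)}{\lambda+\xi\mu_1+(1-\xi)\mu_2}.\tag{1}$$

This is an increasing bijection of $[0,1]$, analytic with analytic inverse. We therefore work with $\theta$.

The matrix $\mathbf M$ with rows $e_1+a_1$ and $e_2+a_2$ has positive entries. **Throughout, we assume the stability condition that its spectral radius is less than 1.** Equivalently, the first coordinate of $a_1$ is negative and the load $\rho$ of [6, Lemma 1] is less than 1. Indeed, $1-\rho=\det(I-\mathbf M)\prod_k(1+\lambda/\mu_k)$.

Define linear forms $\ell_1,\ell_2$ by $x=-\ell_1(x)a_1-\ell_2(x)a_2$. Their coefficients are the entries of $(I-\mathbf M)^{-1}$, so they are positive. Set

$$\omega=\ell_1+\ell_2,\qquad \chi=\ell_1/\omega,\qquad \psi_\gamma=\gamma\omega-\ell_1=(\gamma-\chi)\omega .$$

With $a(\theta)=\theta a_1+(1-\theta)a_2$, we have

$$\omega(a(\theta))=-1,\qquad \psi_\gamma(a(\theta))=\theta-\gamma,\qquad x=-\omega(x)\,a(\chi(x)).\tag{2}$$

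Thus $\chi(x)$ is the weight whose drift points from $x$ straight to the origin. On the quadrant, $\chi$ ranges between $\chi_-=\chi(e_2)$ and $\chi_+=\chi(e_1)$, where $0<\chi_-<\chi_+<1$. The first coordinate of $a(\theta)$ is negative iff $\theta>\chi_-$, and the second is negative iff $\theta<\chi_+$.

Off the origin, $\omega(N_n)$ has drift $-1$. Hence the hitting time $T$ of the origin satisfies $\mathbb E_xT\le\omega(x)$, and there is a unique stationary law $\pi_\theta$. The drift of $\omega^2$ is at most $C-\omega$, so $\pi_\theta(\omega)\le C$ uniformly in $\theta$. We write

$$\Pi(z;\theta)=\sum_x\pi_\theta(x)z_1^{x_1}z_2^{x_2},\qquad \bar N(\theta)=\sum_xx\,\pi_\theta(x),$$

for $z$ in the open unit bidisc $\mathbb D^2$. We also need

$$r(x)=x_2\mathbf 1_{\{x_1=0\}},\qquad m(\theta)=\pi_\theta(r).$$

## 3 The case of arbitrarily distributed batches and service times

Let $Z_n$ be the random walk on $\mathbb Z^2$ with steps $X^\theta$, and let $\tau=\min\{n\ge0:Z_n\notin\mathcal I\}$. Start it from the priority law $\pi_0$. By (2), $\mathbb E\tau\le\pi_0(\omega)<\infty$, so

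$$V_\theta(x)=\theta\sum_{n\ge0}\mathbb P(Z_n=x,\ n<\tau)\tag{3}$$

is a finite measure on $\mathcal I$. Let $P_k$ denote convolution with the law of $X_k$.

**Lemma 1.** *For $0\le\theta\le1$,*

$$\pi_\theta=\pi_0+V_\theta(P_1-P_2),\qquad \pi_\theta(0,j)=\mathbb P(Z_\tau=(0,j)).\tag{4}$$

*In particular, $\pi_\emptyset=\pi_\theta(0,0)$ does not depend on $\theta$. If $\theta<\chi_+$ and $-d(\theta)$ is the second coordinate of $a(\theta)$, then*

$$\bar N(\theta)=\bar N(0)+\theta\,\frac{\bar N_2(0)-m(\theta)}{d(\theta)}\,(a_1-a_2).\tag{5}$$

*Proof.* Let $F_1^0$ and $F_2^0$ be the restrictions of $\pi_0$ to $\{x_1\ge1,x_2=0\}$ and to $\{x_2\ge1\}$. Stationarity of $\pi_0$ reads

$$\pi_0(0,0)\delta_0(I-P_0)+F_1^0(I-P_1)+F_2^0(I-P_2)=0 .$$

Convolutions commute, so this identity remains true if $F_1^0,F_2^0$ are replaced by

$$F_1=F_1^0+V_\theta(I-P_2),\qquad F_2=F_2^0-V_\theta(I-P_1).$$

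The signed measure $F_k$ is carried by $\{x\in\mathbb Z_+^2:x_k\ge1\}$. On $\mathcal I$, (3) gives

$$V_\theta=\theta\pi_0+V_\theta\big(\theta P_1+(1-\theta)P_2\big),$$

which says that $(1-\theta)F_1=\theta F_2$ there. Therefore $\pi_0(0,0)\delta_0+F_1+F_2$ is a finite signed invariant measure of mass 1 for the chain with weight $\theta$. The Cesàro averages of this chain converge to $\pi_\theta$ from every state, so the measure equals $\pi_\theta$.

This proves the first identity in (4). The second follows because only a step $X_1$ can lead from $\mathcal I$ to $\{x_1=0\}$. No step leads from $\mathcal I$ to the origin, so $\pi_\emptyset$ is constant.

Taking first moments in (4) gives $\bar N(\theta)=\bar N(0)+\theta\,\mathbb E\tau\,(a_1-a_2)$. Wald's identity for the second coordinate gives $m(\theta)=\bar N_2(0)-d(\theta)\mathbb E\tau$. Together these yield (5). ∎

Both coordinates of $a_1-a_2$ are non-zero. So on $(0,\chi_+)$, each mean orbit length has exactly the regularity of $m$.

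**Remark.** Our results on $\bar N$ also hold for the time-stationary means. A step of kind $k=1,2$ from $x$ has mean duration $t_k=\bar b+1/(\lambda+\mu_k)$. The mean integral of the orbit vector over the step is $t_kx$ plus a constant vector depending on $k$. The masses of $F_1,F_2$ do not depend on $\theta$, so the time average differs from its value at $\theta=0$ by a fixed positive multiple of $\theta\,\mathbb E\tau\,(t_2a_1-t_1a_2)$. Both coordinates of $t_2a_1-t_1a_2$ are non-zero.

### 3.1 Main result

The variable $|A|$ is light-tailed iff both $S$ and $|M|$ are. In that case put $\mathcal H=\emptyset$. Otherwise put $\mathcal H=[\theta_-,\theta_+]$, where

$$\theta_-=\sup\{\gamma:\psi_\gamma(A)\text{ is light-tailed}\},\qquad \theta_+=\inf\{\gamma:-\psi_\gamma(A)\text{ is light-tailed}\}.$$

Since $\psi_{\chi_-}(A)\le0\le\psi_{\chi_+}(A)$ and $\psi_{\gamma'}-\psi_\gamma=(\gamma'-\gamma)\omega$, we have $\chi_-\le\theta_-\le\theta_+\le\chi_+$. Informally, $\mathcal H$ spans the values of $\chi$ in the directions where $A$ has a heavy tail.

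**Theorem 1.** *The functions $\bar N$ and $\Pi(z;\cdot)$, $z\in\mathbb D^2$, are analytic at every $\theta_0\in[0,1]\setminus\mathcal H$.*

*Proof.* Interchanging the orbits if necessary, we may choose $\gamma\in[\chi_-,\chi_+]$ such that $\gamma>\theta_0$ and $\psi_\gamma(A)$ is light-tailed. With positive probability exactly one batch arrives during a service. Hence $\psi_\gamma(M)$ and all $\psi_\gamma(X_k)$ are light-tailed too. Put

$$w(x)=(K+x_2)e^{\epsilon\psi_\gamma(x)},\qquad \beta_k=\mathbb E\big[(1+|X_k|/K)e^{\epsilon\psi_\gamma(X_k)}\big].$$

Then $\mathbb Ew(x+X_k)\le\beta_kw(x)$. By the Cauchy–Schwarz inequality, $\beta_k<\infty$ for small $\epsilon$. By (2), $\psi_\gamma(X_2)$ and $\psi_\gamma(X^{\theta_0})$ have negative means. So for every small $\epsilon>0$ there is a $K$ such that

$$\beta_2<1,\qquad \theta_0\beta_1+(1-\theta_0)\beta_2<1 .$$

We have $w\le K$ on $\{x_2=0\}$, and off this set the priority chain makes only steps $X_2$. Decomposing $\pi_0$ at the last visit to this set gives

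$$\pi_0(w)\le K+\frac{K\max(\beta_0,\beta_1)}{1-\beta_2}<\infty.\tag{6}$$

The $n$th term of (3) is a polynomial in $\theta$. For complex $\theta$, its norm in the weighted space $\ell^1(w)$ is at most

$$|\theta|\,\pi_0(w)\,\big(|\theta|\beta_1+|1-\theta|\beta_2\big)^n .$$

By (4), $\theta\mapsto\pi_\theta\in\ell^1(w)$ therefore extends holomorphically to a neighbourhood of $\theta_0$.

Since $\psi_\gamma(e_2)\ge0$, we have $r\le w$. Also $|z_1^{x_1}z_2^{x_2}|\le w(x)/K$, provided $\epsilon$ is so small that $e^{\epsilon\psi_\gamma(e_1)}\ge|z_1|$. Thus $m$ and $\Pi(z;\cdot)$ are analytic at $\theta_0$. So is $\bar N$, by (5). ∎

## 4 The case of balanced batches

The *fair weight* is $\theta^*=\chi(\bar g)$. By (2), it is the weight for which $a(\theta)$ is parallel to $\bar g$. In terms of $\xi$ this means

$$(\xi\mu_1+\lambda q_1):((1-\xi)\mu_2+\lambda q_2)=\bar g_1:\bar g_2 ,$$

so that

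$$\xi^*=\frac{\mu_2\bar g_1+\lambda(q_2\bar g_1-q_1\bar g_2)}{\mu_1\bar g_2+\mu_2\bar g_1}.\tag{7}$$

This value does not involve the service time.

We call the batches *balanced* if, for some $K$ and all real $\epsilon$ near 0,

$$\mathbb E\exp\{\epsilon\psi_{\theta^*}(M)-K\epsilon^2\omega(M)\}\le1.\tag{8}$$

Two classes of batches are balanced.

- *Light-tailed batches*, including single arrivals. Here (8) follows by Taylor expansion, since $\mathbb E\psi_{\theta^*}(M)=0$.
- *Multinomial batches*, whose jobs choose their types independently with fixed probabilities. The batch size may be heavy-tailed. Apply the first case to one job and condition on the size.

Inequality (8) passes from $M$ to $A$, and its exponent equals $\epsilon\psi_{\theta^*-K\epsilon}(M)$. Hence $\mathcal H\subseteq\{\theta^*\}$ for balanced batches. To detect a singularity we use the exponential rate

$$u(\theta)=\limsup_{j\to\infty}j^{-1}\log\pi_\theta(0,j)\le0.$$

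**Lemma 2.** *Let the batches be balanced and $|A|$ heavy-tailed. Then $u(\theta)\le-c(\theta^*-\theta)$ for $\theta<\theta^*$ close to $\theta^*$, and $u(\theta)=0$ for $\theta>\theta^*$.*

*Proof.* Let $\eta=\epsilon\psi_{\theta^*-K\epsilon}$ with $\epsilon>0$ small. By (8),

$$\mathbb E|e^{\eta(M)}-1|\le2\,\mathbb E(1-e^{\eta(M)})^+=O(\epsilon).$$

Consequently $\mathbb Ee^{\eta(M-\mathbf e)}\le1-\epsilon\,\mathbb E\psi_{\theta^*}(\mathbf e)+O(\epsilon^2)$. Moreover $\mathbb Ee^{\eta(A)}\le1$, and $\psi_{\theta^*}(M)$ and $\psi_{\theta^*}(A)$ have mean zero. It follows that

$$\mathbb Ee^{\eta(X_k)}\le1+\epsilon\psi_{\theta^*}(a_k)+C\epsilon^2,\qquad k=0,1,2 .$$

For $\theta<\theta^*$ close to $\theta^*$, take $\epsilon=(\theta^*-\theta)/C$. By (2), $\mathbb Ee^{\eta(X^\theta)}\le1$ and $\mathbb Ee^{\eta(X_2)}<1$. As $\eta(e_1)<0$, the argument for (6) gives $\pi_0(e^\eta)<\infty$. Since $e^{\eta(Z_n)}$ is a supermartingale, (4) yields

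$$\pi_\theta(0,j)\le\pi_0(e^\eta)\,e^{-j\eta(e_2)}.$$

Here $\eta(e_2)\ge c\epsilon$, which proves the first claim.

Now let $\theta>\theta^*$, $y>0$ and $f(x)=(\psi_\theta(x)-y)^+$. By (2) and Jensen's inequality, the drift of $f$ is non-negative when $x_1\ge1$. At $x=(0,j)$ with $j\ge1$, it is at least $-\mathbf 1_{\{\psi_\theta(x)>y\}}$. The stationary mean of the drift is zero, so

$$\pi_\emptyset\,\mathbb E(\psi_\theta(X_0)-y)^+\le\sum_{j>y/\psi_\theta(e_2)}\pi_\theta(0,j).$$

If $u(\theta)<0$, then $\psi_\theta(X_0)$ is light-tailed, and so is its independent summand $\psi_\theta(A)$. This contradicts $\theta>\theta^*=\theta_-$. ∎

We need the cross theorem of Siciak and Zahariuta, in the following form [9, Chapters 3 and 5].

*Let $D\subset\mathbb C$ be an open disc centred on the real axis, let $I=D\cap\mathbb R$, and let $\mathcal E\subset\mathbb D^2$ be non-pluripolar. Let $f$ be a function on $I\times\mathbb D^2$. Suppose that $f(\theta,\cdot)$ is holomorphic for every $\theta\in I$, and that $f(\cdot,z)$ extends holomorphically to $D$ for every $z\in\mathcal E$. Then $f$ extends holomorphically to a neighbourhood of $I\times\mathbb D^2$.*

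The theorem is usually stated for locally pluriregular $\mathcal E$, and every non-pluripolar set contains such a set. Recall also that countable unions of pluripolar sets are pluripolar. A pluripolar set is Lebesgue null in $\mathbb C^2$, and its real points form a null set in $\mathbb R^2$.

**Theorem 2.** *Let the batches be balanced. Then $\bar N$ and $\Pi(z;\cdot)$, $z\in\mathbb D^2$, are analytic on $[0,1]\setminus\{\theta^*\}$.*

1. *If $S$ and $|M|$ are light-tailed, they are also analytic at $\theta^*$.*
2. *If $S$ or $|M|$ is heavy-tailed, the set of $z\in\mathbb D^2$ for which $\Pi(z;\cdot)$ is analytic at $\theta^*$ is pluripolar.*

*Proof.* By Theorem 1, only part 2 needs proof. Suppose that the set is not pluripolar. Then a single disc around $\theta^*$ serves for a non-pluripolar set of $z$. By the cross theorem, $\Pi$ is jointly holomorphic near $z=0$, $\theta=\theta^*$.

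By Cauchy's estimates in $z_2$, for small $\epsilon>0$ the functions $f_j(\zeta)=\pi_{\theta^*+\epsilon\zeta}(0,j)$ extend holomorphically to a neighbourhood of $|\zeta|\le1$, with $|f_j|\le C^{j+1}$. So the subharmonic functions $j^{-1}\log|f_j|$ have a common upper bound $\Lambda>0$. Let $U$ be their upper limit. By Fatou's lemma, $U$ is bounded by its Poisson integral in every disc or half-disc contained in the unit disc. Also $U(\bar\zeta)=U(\zeta)$. Lemma 2 gives

$$U(x)\le cx\quad(-1<x\le0),\qquad U(x)=0\quad(0<x<1).\tag{9}$$

In the upper half-disc, consider the bounded harmonic function

$$H(\zeta)=\frac c\pi\operatorname{Im}(\zeta\log\zeta)+\frac{2(c+\Lambda)}\pi\arg\frac{1+\zeta}{1-\zeta}.$$

It equals $c\min(x,0)$ on the diameter and is at least $\Lambda$ on the arc. Hence $U\le H$ there. By symmetry,

$$U(se^{i\varphi})\le\frac c\pi|\sin\varphi|\,s\log s+Cs,\qquad 0<s<\tfrac12 .$$

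Fix $s$ so small that the mean of the right side over $\varphi$ is negative. Its Poisson integral in $|\zeta|<s$ is then negative near the centre. So $U(x)<0$ for small $x>0$, contrary to (9). ∎

In case 2, therefore, the expansions of $\Pi(z;\cdot)$ at the two priority systems continue analytically along the real axis up to $\xi^*$. For almost every $z$, neither can represent the pgf on an interval that passes $\xi^*$. This covers, for example, lognormal and heavy-tailed Weibull service times.

## 5 Performance metrics

We turn to the mean orbit lengths. By (5), it suffices to study $m$. Put $R_\theta(x)=\mathbb E_x\sum_{n<T}r(N_n)$, with $R_\theta(0)=0$.

**Lemma 3.** *Locally uniformly in $\theta\in(\chi_-,\chi_+)$,*

$$R_\theta(x)=\kappa_\theta\,(\psi_\theta(x)^+)^2+O(|x|),\qquad \kappa_\theta=\frac1{2\theta\psi_\theta(e_2)}.$$

*Proof.* For real $y,y'$,

$$0\le((y+y')^+)^2-(y^+)^2-2y^+y'\le y'^2 .$$

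The drift of $\psi_\theta$ is $0$ in $\mathcal I$ and $-\theta$ on $\{x_1=0,x_2\ge1\}$, while $\psi_\theta^+=0$ on $\{x_2=0\}$. So off the origin, the drift of $(\psi_\theta^+)^2$ is $-r/\kappa_\theta+O(1)$.

Sum this up to time $n\wedge T$, use $\mathbb E_xT\le\omega(x)$, and let $n\to\infty$. The martingale $\omega(N_{n\wedge T})+n\wedge T$ is bounded in $L^2$. Hence $\sup_n|N_{n\wedge T}|\in L^2$, which justifies the limit. ∎

### 5.1 The case of light-tailed batches

Let $\mathcal N$ be a standard normal variable, and set

$$h=\lambda\omega(\bar g),\qquad v^2=\lambda\,\mathbb E\big[\psi_{\theta^*}(M)^2\big]+h\,\mathbb E\big[\psi_{\theta^*}(X^{\theta^*})^2\big]>0,$$

$$\Phi(u)=\mathbb E\big[((u+\mathcal N)^+)^2\big],\qquad \Psi(u)=\kappa_{\theta^*}v^2\,\Phi(hu/v).$$

The next lemma, proved in the Appendix, splits $m$ according to the longest service since the orbits were last left empty by a departure.

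**Lemma 4.** *Let $|M|$ be light-tailed. There are $t_0,\delta_0,\epsilon_0>0$ and a function $m_0$, analytic at 0, such that*

$$m(\theta^*+\delta)=m_0(\delta)+\int_{(t_0,\infty)}t\,\Psi_t(\delta\sqrt t)\,dB(t),\qquad|\delta|\le\delta_0,\tag{10}$$

*where the functions $\Psi_t$ have the following properties.*

(a) *They are holomorphic and uniformly bounded in $|u|<\epsilon_0$.*

(b) *$0\le\Psi_t(u)\le C(1+u^2)$ for real $|u|\le\delta_0\sqrt t$.*

(c) *$\Psi_t(u)=\Psi(u)+o(1+u^2)$ as $t\to\infty$ and $u/\sqrt t\to0$, with $u$ real.*

We say that $f$ has a *Taylor expansion of order $k$* at $\xi^*$ if it differs from a polynomial by $o(|\xi-\xi^*|^k)$.

**Theorem 3.** *Let $|M|$ be light-tailed, and regard $\bar N_i$, $i=1,2$, as a function of $\xi$.*

1. *If $k\ge2$ and $\mathbb ES^{1+k/2}<\infty$, then $\bar N_i$ has a Taylor expansion of order $k$ at $\xi^*$. For odd $k\ge3$, this moment condition is also necessary.*
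2. *Let $\mathbb P(S>t)$ be regularly varying with index $-\alpha$, where $\alpha>2$ and $2\alpha\notin\mathbb N$. Then there are a polynomial $T_i$ of degree less than $2\alpha-2$ and a real constant $c_i\ne0$ such that*

$$\bar N_i(\xi^*+\epsilon)=T_i(\epsilon)+(c_i+o(1))\operatorname{sgn}(\epsilon)\,\epsilon^{-2}\,\mathbb P(S>\epsilon^{-2}),\qquad\epsilon\to0 .$$

*Proof.* By (1) and (5), it suffices to prove the statements for $m(\theta^*+\delta)$. Let $\mathcal R_jf$ be $f$ minus its Taylor polynomial of degree $j$ at 0. For $j\ge2$, (a) and (b) give

$$|\mathcal R_j\Psi_t(u)|\le C_j|u|^j\min(|u|,1).\tag{11}$$

By (a), (c) and Vitali's theorem, $\Psi_t\to\Psi$ uniformly near 0, together with all derivatives.

*Sufficiency in part 1.* The Taylor polynomials of degree $k$ of the $\Psi_t$ can be integrated in (10). By (11), the remainder is at most

$$C|\delta|^k\int t^{1+k/2}\min(|\delta|\sqrt t,1)\,dB(t)=o(|\delta|^k).$$

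*Necessity in part 1.* Let $k\ge3$ be odd, and put

$$\Delta_uf=\sum_{l=0}^k(-1)^l\binom kl f\big((k/2-l)u\big).$$

A Taylor expansion of order $k$ implies $\Delta_\delta\, m(\theta^*+\cdot)=O(\delta^k)$. From

$$\Phi'''(u)=\sqrt{2/\pi}\,e^{-u^2/2}=\frac2\pi\int_0^\infty e^{-y^2/2}\cos(uy)\,dy$$

we obtain, with $\varsigma=(-1)^{(k+1)/2}$,

$$\varsigma\Delta_u\Phi=\frac2\pi\int_0^\infty\Big(2\sin\frac{uy}2\Big)^ky^{-3}e^{-y^2/2}\,dy .$$

For $u>0$ this is positive, because successive half-periods of the sine alternate in sign and carry decreasing weights. It is asymptotic to a positive multiple of $u^k$ as $u\to0$. As $u\to\infty$, it is asymptotic to $\frac2\pi u^2\int_0^\infty(2\sin(y/2))^ky^{-3}dy$, and this integral is positive for the same reason. Thus $\varsigma\Delta_u\Psi\ge c\min(u^k,u^2)$.

Use the convergence of the $k$th derivatives for small $u$, and (c) for the other $u$. This gives a $t_1$ such that, for $t>t_1$ and all sufficiently small $\delta>0$,

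$$\varsigma\Delta_{u}\Psi_t\ge \tfrac c2\min(u^k,u^2),\qquad u=\delta\sqrt t .$$

By (a), the range $t\le t_1$ contributes $O(\delta^k)$. Therefore

$$\varsigma\,\delta^{-k}\Delta_\delta\, m(\theta^*+\cdot)\ge \tfrac c2\int_{(t_1,\delta^{-2}]}t^{1+k/2}\,dB(t)-C,$$

which is unbounded if $\mathbb ES^{1+k/2}=\infty$.

*Part 2.* Let $j=\lfloor2\alpha-2\rfloor\ge2$, so that $1+j/2<\alpha<1+(j+1)/2$. Up to a polynomial of degree at most $j$ and an error $O(|\delta|^{j+1})$, the right side of (10) equals

$$\int_{(t_0,\infty)} t\,\mathcal R_j\Psi_t(\delta\sqrt t)\,dB(t).$$

Substitute $t=y/\delta^2$. The measures $dB(y/\delta^2)/\mathbb P(S>\delta^{-2})$ converge vaguely to $\alpha y^{-\alpha-1}dy$ on $(0,\infty)$, and the integrands converge locally uniformly. By (11) and Karamata's theorem on truncated moments [3, Section 1.6], very small and very large $y$ are uniformly negligible.

Since $\Phi(u)+\Phi(-u)=1+u^2$, the function $\mathcal R_j\Phi$ is odd. The integral is therefore asymptotic to $\operatorname{sgn}(\delta)\,\delta^{-2}\,\mathbb P(S>\delta^{-2})$ times

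$$2\alpha\,\kappa_{\theta^*}v^2\Big(\frac hv\Big)^{2\alpha-2}\int_0^\infty u^{1-2\alpha}\,\mathcal R_j\Phi(u)\,du .$$

Three integrations by parts reduce the last integral to the continued Mellin transform of $\Phi'''$. Its value is

$$\frac{2^{2-\alpha}\,\Gamma(5/2-\alpha)}{\sqrt\pi\,(2\alpha-2)(2\alpha-3)(2\alpha-4)}\ne0 .\qquad∎$$

### 5.2 The case of generic structured batches

Large structured batches may have many different compositions, and each composition can create its own singular weight.

Fix $\lambda,\mu_k,p_k$ and $B$. The batch laws with all moments finite form a complete metric space under the norms $\|g\|_j=\sum_x|x|^j|g(x)|$, $j\ge1$. Let $\mathcal U$ be the open subset on which $\bar g_1,\bar g_2>0$ and the stability condition holds. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal U$. By Baire's theorem, such an intersection is dense.

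**Theorem 4.** *Let $\mathbb ES^3<\infty$. For generic $g\in\mathcal U$ and $i=1,2$, the set of $\theta$ at which $\bar N_i$ is not analytic is exactly $[\chi_-,\chi_+]$.*

*Proof.* The set is closed, and by Theorem 1 it lies in $[\chi_-,\chi_+]$. Let $I$ be a closed interval with distinct rational endpoints, and let $K\in\mathbb N$. The laws $g\in\mathcal U$ with $I\subset(\chi_-,\chi_+)$ form an open set $\mathcal U_I$. Let $\mathcal F\subset\mathcal U_I$ consist of those for which $m$ extends holomorphically, with modulus at most $K$, to the open disc with diameter $I$. It suffices to show that each $\mathcal F$ is closed in $\mathcal U_I$ and has no interior point.

The drift of $\omega^3$ is at most $C-\omega^2$. So the second moments of $\pi_\theta$ are bounded, uniformly in $\theta$ and locally uniformly in $g$. The transition law is continuous in $g$ in total variation, and the stationary law is unique. Hence $m(\theta)$ is continuous in $g$, and Montel's theorem shows that $\mathcal F$ is closed in $\mathcal U_I$.

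Suppose that $g$ is an interior point of $\mathcal F$. Choose $y\in\mathcal I$ with $\chi(y)$ in the interior of $I$. For a large fixed $j$, the laws

$$g'=(1-n^{-j})\,g+n^{-j}\delta_{ny}$$

belong to $\mathcal F$ for all large $n$, because $\|g'-g\|_{j-1}=O(1/n)$. Primes will refer to $g'$, and $P,P'$ denote the transition kernels.

For $\theta\in I$, put $f=R_\theta-m\omega$. Then $f-Pf=r-m$ off the origin. Both sides have $\pi_\theta$-mean zero, so the identity also holds at the origin. Hence

$$m'-m=\pi'_\theta(P'-P)f.\tag{12}$$

Couple the increments $X,X'$ from a state $x$ by replacing each batch of the step by $ny$, independently with probability $n^{-j}$. Let $L$ be the number of replacements, and let $\Sigma$ be one plus the total size of the original batches. Then $X'=X$ if $L=0$. In all cases $|X|\le\Sigma$ and $|X'-Lny|\le\Sigma$. By Lemma 3,

$$f(x+X')-f(x+X)=\kappa_\theta L^2n^2(\psi_\theta(y)^+)^2+O\big(Ln(|x|+\Sigma)^2\big).$$

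We have $\mathbb E[L\mid\Sigma]\le n^{-j}\Sigma$, $\mathbb E\Sigma^3\le C$ and $\mathbb EL^2\ge\lambda\bar b\,n^{-j}$. So (12) gives:

- $|m'-m|\le Cn^{1-j}$ on the segment $I\cap\{\theta\le\chi(y)\}$;
- $m'(\theta)-m(\theta)\ge c(\theta)n^{2-j}$, with $c(\theta)>0$, for each fixed $\theta>\chi(y)$ in $I$ and large $n$.

On the other hand, $|m'-m|\le2K$ in the disc. Let $\varpi$ be the harmonic measure of the segment in the disc slit along it. The two-constants theorem [10] gives

$$|m'(\theta)-m(\theta)|\le Cn^{(1-j)\varpi(\theta)}.$$

Since $\varpi(\theta)\to1$ as $\theta\downarrow\chi(y)$, this is $o(n^{2-j})$ for some $\theta>\chi(y)$. That contradicts the lower bound. ∎

## 6 Numerical illustration

We evaluate the critical weights for the two examples of [6]. In both, $\mu_1=8$, $\mu_2=10$ and $\bar b=0.2$.

### 6.1 The case of single arrivals

For Poisson streams of rates $\lambda_1,\lambda_2$, formula (7) becomes

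$$\xi^*=\frac{\lambda_1\mu_2}{\lambda_1\mu_2+\lambda_2\mu_1}.$$

With $\lambda_1=1$ and $\lambda_2=2.2$, this is $25/69\approx0.362$. For exponential service times the means are analytic on $[0,1]$, which is consistent with the Padé results in [6]. For Pareto service times with the same mean and index $9/4$, they contain a non-zero multiple of $\operatorname{sgn}(\xi-\xi^*)|\xi-\xi^*|^{5/2}$. No power series in $\xi$ can then represent them on an interval $[0,\xi_1)$ with $\xi_1>25/69$.

### 6.2 The case of structured batch arrivals

Let the batch size be $n$ with probability $2^{-n}$, and let each job be of type 1 with probability $0.6$. Take $p_1=0.6$ and $\lambda=1$. Then $\bar g=(1.2,0.8)$, $q_1=87/140$ and $\xi^*\approx0.650$. The interval $[\chi_-,\chi_+]$ corresponds to approximately $0.380\le\xi\le0.808$.

With exponential service times, the means are analytic on $[0,1]$. By Theorem 4, an arbitrarily small change of the batch law, keeping all moments finite, makes them nowhere analytic on an interval arbitrarily close to this one.

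## 7 Conclusion

Singular weights lie in the interval of weights whose drift opposes the heavy-tailed directions of the input. For balanced batches only the fair weight can be singular, whereas generic structured batches produce a whole interval of singular weights.

Two limitations should be noted. First, Theorem 1 concerns continuation along the real axis. It does not say that the series at 0 converges up to the first critical weight. Second, when batches are light-tailed and service times are heavy-tailed with all moments finite, we have proved that the pgf is singular at $\xi^*$, but not that the means are. Their Taylor expansions then exist to every order, and whether they can be analytic there remains open.

## Appendix A. On the longest service time in a cycle

We prove Lemma 4. Choose $\delta_0$ with $[\theta^*-\delta_0,\theta^*+\delta_0]\subset(\chi_-,\chi_+)$. Write $\theta=\theta^*+\delta$, $\psi=\psi_\theta$ and $s=\sqrt t+|\delta|t$. With $S_1$ the service time in the first step, define

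$$Q_t(x,y)=\mathbb P_x(N_1=y,\,S_1\le t)\mathbf 1_{\{y\ne0\}},\qquad K_t(x,y)=\mathbb P_x(N_1=y\mid S_1=t).$$

Define $Q_t^-$ like $Q_t$, with $S_1<t$. Put

$$\nu_t=\pi_\emptyset\sum_{n\ge0}(Q_t^-)^n(0,\cdot),\qquad R^t=\sum_{n\ge0}Q_t^nr\ \text{ off the origin},\qquad R^t(0)=0 .$$

The cycle formula reads $m=\pi_\emptyset\sum_n\mathbb E_0[r(N_n);\,N_1,\dots,N_n\ne0]$. Splitting the $n$th term at the first longest of its $n$ services gives

$$m(\theta)=\int m_t(\theta)\,dB(t),\qquad m_t=\nu_tK_tR^t .$$

We set $\Psi_t(u)=m_t(\theta^*+u/\sqrt t)/t$, and let $m_0$ be the contribution of $t\le t_0$.

**Step 1: a drift inequality.** For $L\ge1$, let

$$w(x)=e^{L\omega(x)/t}\cosh(\psi(x)/s),\qquad \eta=L\omega/t\pm\psi/s .$$

The next estimates hold for $t\ge t_0(L)$, with constants independent of $L$ and $\delta$. The coefficients of $\eta$ are $O(t^{-1/2})$, so

$$\phi:=\lambda(\mathbb Ee^{\eta(M)}-1)=\lambda\eta(\bar g)+O(1/t).$$

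Since $\psi(\bar g)=\delta\omega(\bar g)$ and $|\delta|/s\le1/t$, we have $|\phi|\le CL/t$. As $\mathbb ES^2<\infty$, it follows that

$$\mathbb E[e^{\eta(A)};S\le t]=\mathbb E[e^{\phi S};S\le t]=1+\phi\bar b+O(1/t).$$

Multiplying by $\mathbb Ee^{\eta(J_k)}=1+\eta(\mathbb EJ_k)+O(1/t)$ gives

$$\mathbb E[e^{\eta(X_k)};S\le t]=1+\eta(a_k)+O(1/t),\qquad k=0,1,2.\tag{13}$$

Let $a_x$ be the drift at $x\ne0$. Averaging (13) over the two signs, we get

$$\mathbb E_x[w(N_1);S_1\le t]\le\Big(1-\frac{L-C}t\Big)w(x)+\frac{\psi(a_x)}s\,e^{L\omega(x)/t}\sinh\frac{\psi(x)}s .$$

In $\mathcal I$ we have $\psi(a_x)=0$. On each axis, $\psi(a_x)$ and $\psi(x)$ have opposite signs. So the last term is at most $-cr(x)/s^2$.

Now fix $L=C+2$ and put $\varrho=1+1/t$. For large $t$ we have $\varrho B(t)\ge1$. Since $w(0)=1$, off the origin

$$\varrho\,Q_t(w-1)\le(w-1)-w/t-cr/s^2 .$$

Iterating gives, off the origin,

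$$\sum_{n\ge0}\varrho^nQ_t^n\big(w/t+cr/s^2\big)\le w-1.\tag{14}$$

By (13) with $k=0$, $Q_t(w-1)(0)=O(1/t)$. Together with (14) and $|\phi|t\le C$, this yields

$$\sum_{n\ge0}\varrho^nQ_t^nw(0)\le C,\qquad K_tw\le Cw.\tag{15}$$

By (14) and (15), $m_t\le Cs^2$. This bound remains valid when every step is given an extra factor $\varrho$. In particular, (b) holds.

**Step 2: complex weights.** Each entry of $Q_t$, $Q_t^-$ and $K_t$ has the form $\theta c_1+(1-\theta)c_2$ with $c_1,c_2\ge0$. For complex $\theta$ near $\theta^*$, its modulus is at most $1+C(\operatorname{Im}\theta)^2$ times its value at $\operatorname{Re}\theta$. This factor is at most $\varrho$ if $|\theta-\theta^*|<\epsilon_0/\sqrt t$ and $\epsilon_0$ is small.

In this disc, the sum over paths that defines $m_t$ therefore converges absolutely. Its partial sums are polynomials bounded by $Ct$. This proves (a). The same argument shows that $m_0=\pi_\emptyset Q_{t_0}R^{t_0}(0)$ is analytic at $\delta=0$.

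**Step 3: removing the truncation.** Splitting at the first service longer than $t$ gives, off the origin,

$$R_\theta-R^t=\sum_{n\ge0}Q_t^nD_t,\qquad D_t(x)=\mathbb E_x[R_\theta(N_1);S_1>t].$$

By Lemma 3, $R_\theta(x)\le C(\psi(x)^2+|x|)\le Cs^2w(x)$. Hence

$$D_t(x)\le C\,\mathbb P(S>t)\,s^2w(x)+C\,\mathbb E[S^2;S>t]=o(s^2/t)\,w(x).$$

By (14), $R_\theta-R^t=o(s^2)\,w$ as $t\to\infty$.

Next, $\nu_t\le\pi_\theta$. The missing mass of $\nu_t$ is at most $\sum_x\pi_\theta(x)\,\mathbb E_x[\omega(N_1);S_1\ge t]$, which tends to 0 uniformly in $\theta$. Let $Y$ have the law $\nu_tK_t$, normalized. Then $Y$ is the sum of $A(t)$ and a vector with bounded first absolute moment. By (15), $\mathbb Ew(Y)\le C$. Therefore

$$m_t=\mathbb ER_\theta(Y)+o(s^2).\tag{16}$$

**Step 4: the limit.** Let $t\to\infty$ and $\delta\to0$, and start the walk $Z$ from $Y$. By (2), $Y/t\to\lambda\bar g=-h\,a(\theta^*)$ in $L^1$. The functional law of large numbers then gives $\tau/t\to h$ in probability.

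Write $\psi(Z_n)=\psi(Y)+W_n$. Here $W$ is a centred random walk, independent of $Y$, with step variance $\sigma_\theta^2=\mathbb E[\psi(X^\theta)^2]$. By Kolmogorov's inequality, $W_\tau-W_{\lfloor ht\rfloor}=o(\sqrt t)$ in probability. The variable $\psi(A(t))$ has mean $h\delta t$ and variance $\lambda t\,\mathbb E[\psi(M)^2]$. The central limit theorem gives

$$\big(\psi(Z_\tau)-h\delta t\big)/\sqrt t\ \Rightarrow\ v\mathcal N.\tag{17}$$

The variables $\psi(Y)^2/s^2$ are uniformly integrable, since $\mathbb Ew(Y)\le C$. So are the $W_\tau^2/t$. Indeed, they converge in law to $h\sigma_{\theta^*}^2\mathcal N^2$, while Wald's second identity gives

$$\mathbb EW_\tau^2=\sigma_\theta^2\,\mathbb E\tau\le\sigma_\theta^2\,\mathbb E\omega(Y)=(h\sigma_{\theta^*}^2+o(1))\,t .$$

Finally, $\mathbb ER_\theta(Y)=\mathbb ER_\theta(Z_\tau)$, because $r=0$ in $\mathcal I$. On the axes $|x|\le C|\psi(x)|$, so $\mathbb E|Z_\tau|=O(s)$. Apply Lemma 3, (16) and (17) along subsequences on which $\delta t/s$ converges. The result is

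$$m_t=\kappa_{\theta^*}\,\mathbb E\Big[\big((h\delta t+v\sqrt t\,\mathcal N)^+\big)^2\Big]+o(s^2),$$

which is (c). ∎
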